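# Double Valuations and the Limits of Provenance-Preserving Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two negation-free propositional formulae have the same provenance polynomial precisely when the semiring axioms transform one into the other. With negation, a rewrite rule that is safe in every context must preserve the provenance of a formula and that of its negation. Grädel and Tannen call this pair a double valuation. We show that for dual-indeterminate polynomials over ℕ, no set of such rules with a bounded number of variables is complete. The same holds for the natural, tropical, Viterbi and Łukasiewicz semirings and several other provenance semirings, whereas finitely many rules suffice for lattice semirings. The proof encodes the solution graph of any 3-CNF in the formulae that share one double valuation. It also shows that, in these non-lattice settings, every sound system with boundedly many variables that contains six particular rules needs exponentially long derivations and has a PSPACE-hard derivability problem. Finally, it is NP-hard to decide whether two dual-indeterminate polynomials, given by formulae, are the provenance of some formula and of its negation.

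## 1 Introduction

**Provenance and rewriting** have been linked since the work of Green, Karvounarakis, and Tannen [8], who obtained the axioms of commutative semirings from the standard identities of positive relational algebra. For negation-free propositional formulae, these eight axioms preserve provenance wherever they are applied. They also connect any two formulae with the same polynomial in $\mathbb N[X]$.

Grädel and Tannen [7] extend provenance to full first-order logic, using negation normal form and the semiring $\mathbb N[X,\bar X]$ of dual-indeterminate polynomials. In their semantics, the value of $\varphi$ does not determine the value of $\neg\varphi$. For instance, $x\wedge(y\vee z)$ and $(x\wedge y)\vee(x\wedge z)$ have the same provenance, but their negations have the values
$$\bar x+\bar y\bar z\qquad\text{and}\qquad(\bar x+\bar y)(\bar x+\bar z).$$
So even the distributive law is unsafe under a negation.

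**Double valuations** restore compositionality by recording the values of both $\varphi$ and $\neg\varphi$. Grädel and Tannen define them in [7, Sect. 8.4] and propose their study. We ask whether this completes the analogy with the positive case. Is there a finite list of identities that does for double valuations what the semiring axioms do for single ones?

The answer is negative in all of the following *standard settings*, where $|X|\ge5$:

* model-defining interpretations into $\mathbb N$, the tropical, Viterbi, Łukasiewicz and doubt semirings, $\mathbb N[X]$, $\mathbb B[X]$, the absorptive polynomials $\mathbb S(X)$, or the Why-semiring $\mathbb W(X)$;
* model-compatible interpretations into the dual-indeterminate versions of the last four.

Call a rule sound if it preserves provenance in every context. In each standard setting we prove the following.

* For every $k$, some sound identity of length $O(k)$ does not follow from the sound rules with at most $k$ variables (Theorem 12). The linear dependence is optimal.
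* There is a set $\mathcal R_0$ of six sound rules with the following property. For every fixed $k$, some consequences of $\mathcal R_0$ of length $O(d)$ need $2^{\Omega(d)}$ steps, even if all sound $k$-variable rules are allowed (Theorem 13).
* For every set of sound rules that contains $\mathcal R_0$ and has boundedly many variables, derivability is PSPACE-hard (Theorem 14). In contrast, equality of propositional double valuations in $\mathbb N[X,\bar X]$ is in coNP.

The hard identities are quantifier-free and hold over every semiring, provided that $\pi(x)\cdot\pi(\neg x)=0$ for all atoms $x$. Rules with quantifiers do not help to derive them. The same construction shows that recognising double valuations is NP-hard (Theorem 15).

The rewriting lower bounds concern unconditional rules that may be applied at any position of a formula. Section 6 gives finite axiomatisations in two other situations: for lattice semirings, and for $\mathbb N[X,\bar X]$ when one conditional rule is added.

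**Earlier work.** Amsterdamer, Deutch, and Tannen [2] showed that certain semirings admit no difference operation satisfying a prescribed list of identities; see also Geerts and Poggi [5]. Our question goes the other way, since we fix the semantics and ask for all its identities. Badia et al. [3] study the complexity of containment and equivalence for conjunctive queries with negated atoms under the semantics of [7]. Their notion of equivalence compares the values of the queries, and not those of their negations.

Over lattices, the algebra of pairs goes back to Kalman [9]. Van Benthem, Bezhanishvili, and Enqvist [4] study a related algebra of games, which records the outcome sets of the strategies of both players. Aceto, Ésik, and Ingólfsdóttir [1] proved that tropical semirings have no finite equational basis. Our obstruction is of a different kind, because it occurs already over $\mathbb N$, whose semiring identities are finitely based.

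We borrow two ideas. Lemma 8 adapts the fact that a minterm and a maxterm of a read-once function share exactly one variable (Gurvich; see Karchmer et al. [10]). The PSPACE-completeness of connectivity between solutions of a 3-CNF, and the existence of exponentially long shortest paths between them, are due to Gopalan, Kolaitis, Maneva, and Papadimitriou [6].

## 2 Double Valuations in Commutative Semirings

As in [7], semirings are commutative, have $0\ne1$, and are naturally ordered: the relation $s\le t:\Leftrightarrow\exists r\,(s+r=t)$ is antisymmetric. In particular, a non-empty sum of ones is not $0$.

### 2.1 Algebras of pairs

Until Sect. 5.4, *formulae* are built from atoms and the constants $\top,\bot$ by $\neg$ and binary $\vee,\wedge$. The atoms stand for ground facts.

**Definition 1.** For a semiring $\mathcal S$, equip $S\times S$ with $\top=(1,0)$, $\bot=(0,1)$ and
$$(s,t)\vee(s',t')=(s+s',\,tt'),\qquad (s,t)\wedge(s',t')=(ss',\,t+t'),\qquad \neg(s,t)=(t,s).$$
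An *interpretation* $\pi$ gives each atom $x$ a pair $(\pi(x),\pi(\neg x))$. The resulting value $(\varphi^+,\varphi^-)$ of a formula $\varphi$ is its *double valuation*. We use the two subalgebras
$$\mathcal S^\pm=\{(s,t): s=0\text{ or }t=0\}\ \subseteq\ \mathcal S^\circ=\{(s,t): st=0\}.$$

In the notation of [7], we have $\varphi^+=\pi[\![\varphi]\!]$ and $\varphi^-=\pi[\![\neg\varphi]\!]$. Semiring homomorphisms commute with double valuations.

The semiring $\mathbb N[X,\bar X]$ is the quotient of $\mathbb N[X\cup\bar X]$ by the equations $p\bar p=0$ for $p\in X$. The other dual-indeterminate semirings are formed in the same way. Every map $f:X\cup\bar X\to S$ with $f(p)f(\bar p)=0$ for all $p$ extends to a homomorphism $\mathbb N[X,\bar X]\to\mathcal S$.

An interpretation is *model-defining* if exactly one component of each atom's pair is $0$. It is *model-compatible* if each pair is $(p,\bar p)$, $(1,0)$ or $(0,1)$. The *generic* interpretation into $\mathbb N[X,\bar X]$ gives each atom its own pair $(p,\bar p)$. All these interpretations take their values in $\mathcal S^\circ$.

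### 2.2 Rules and derivations

A *rule* $\xi\approx\eta$ is a pair of formulae, whose atoms are called its *variables*. A *step* replaces one occurrence of a substitution instance of either side by the same instance of the other side. A *derivation* is a finite sequence of steps. Derivability is thus ordinary equational consequence.

A rule is *sound* for a class of interpretations if no step changes $\varphi^+$ under any interpretation in the class. Since a step may occur under a negation, this holds exactly when the two sides of every instance have the same double valuations.

**Definition 2.** A *universal law* is a rule that is an identity of $\mathcal S^\circ$ for every semiring $\mathcal S$.

Universal laws are sound in every standard setting.

**Proposition 3.** *The following are equivalent, and can be decided in coNP.*

1. *$\varphi\approx\psi$ is a universal law.*
2. *$\varphi$ and $\psi$ have the same double valuation under all model-defining interpretations into $\mathbb N$.*
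3. *$\varphi$ and $\psi$ have the same double valuation under the generic interpretation.*

*Proof.* Clearly (1) implies (2), and (3) implies (1) by the extension property above. Assume (2). Choose one token from each complementary pair and set the others to $0$. The resulting ordinary polynomials for $\varphi$ and $\psi$ agree on all positive integers, so they are equal. Every monomial survives some such choice, which gives (3).

If both formulae have length at most $N$, these polynomials have degree at most $N$. A failure of (2) therefore has a witness with values at most $N+1$, and the witness can be checked in polynomial time. ∎

### 2.3 Sensitive semirings

Our lower bounds require that the semiring can tell a single use of a fact from repeated use.

**Definition 4.** A semiring is *$w$-sensitive* if it has elements $s_1,\dots,s_w$ such that $s_1\cdots s_w$ is not a finite, possibly empty, sum of products $s_1^{i_1}\cdots s_w^{i_w}$ with all $i_j\ge1$ and some $i_j\ge2$.

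For $1\le v\le w$, the elements $s_1,\dots,s_v$ then witness $v$-sensitivity: a forbidden sum for them could be multiplied by $s_{v+1}\cdots s_w$. Here are three 3-sensitive semirings, each with $s_1=s_2=s_3=s$.

* In $\mathbb N$, take $s=2$.
* In the Łukasiewicz chain $\mathbb L_5=\{0,\frac14,\frac12,\frac34,1\}$, take $s=\frac34$. Then $s^3\neq0=s^4$.
* In $\mathbb W_4=\mathbb W(\{p_1,\dots,p_4\})$, take $s=p_1+\dots+p_4$. The monomial $p_1p_2p_3p_4$ occurs in $s^i$ exactly when $i\ge4$, and $s^3\ne0$.

**Proposition 5.** *For each standard setting there is a 3-sensitive semiring $\mathcal S$ such that every sound rule is an identity of $\mathcal S^\pm$.*

*Proof.* For $\mathbb N$, use Proposition 3. In the other cases we give an interpretation $\pi$ from the setting and a homomorphism $h$ into $\mathcal S$, defined on a subsemiring containing the values of $\pi$, such that the pairs $(h(x^+),h(x^-))$ generate $\mathcal S^\pm$. Every element of $\mathcal S^\pm$ is then the $h$-image of the double valuation of a formula, so sound rules hold in $\mathcal S^\pm$. Atoms not mentioned below receive the value $\top$.

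The algebra $\mathbb L_5^\pm$ is generated by $(\frac34,0)$. We obtain this pair from one atom as follows.

* For the Łukasiewicz semiring, give the atom this value and let $h$ be the identity of $\mathbb L_5$.
* For the tropical semiring, make the atom true with cost $1$, and put $h(c)=\max(1-c/4,0)$ on $\mathbb N\cup\{\infty\}$.
* For $\mathbb N[X]$, $\mathbb B[X]$, $\mathbb S(X)$ and their dual-indeterminate versions, give the atom the value $(p,0)$ or $(p,\bar p)$. Send $p$ to $\frac34$ and all other tokens to $0$. This defines a homomorphism because $\mathbb L_5$ is absorptive.

The doubt and Viterbi semirings are isomorphic to the Łukasiewicz and tropical semirings, respectively.

For the two Why-semirings, give five atoms the values $(p_i,0)$ or $(p_i,\bar p_i)$, where $1\le i\le5$. Let $h$ fix $p_1,\dots,p_4$ and send all other tokens to $0$. The pairs $(p_1,0),\dots,(p_4,0),(0,0)$ generate $\mathbb W_4^\pm$. ∎

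It therefore suffices to prove lower bounds against the identities of $\mathcal S^\pm$ for sensitive $\mathcal S$.

## 3 Encoding Clauses in Provenance

A *$w$-CNF* $\Gamma$ over a finite non-empty set $Z$ of Boolean variables is a set of non-empty clauses. Each clause is a set of at most $w$ literals, no two of them complementary. We write $\bar\ell$ for the complement of $\ell$, and identify an assignment with its set of true literals. The *solution graph* of $\Gamma$ has the satisfying assignments as vertices, two being adjacent if they differ in one variable.

### 3.1 An example: moving a load

Take an atom $u$, and two atoms $a_\ell,b_\ell$ for each literal $\ell$. Put
$$U=u\vee\neg u,\qquad B_z=(a_z\vee b_z)\wedge(a_{\bar z}\vee b_{\bar z}),\qquad L_\ell=b_\ell\wedge(a_{\bar\ell}\vee b_{\bar\ell}),$$
$$H_\ell(y)=\bigl((U\wedge a_\ell)\vee((U\vee y)\wedge b_\ell)\bigr)\wedge(a_{\bar\ell}\vee b_{\bar\ell}).$$
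We call $y$ the *load* of $H_\ell(y)$. In $\mathcal S^\circ$ we have $U^-=u^-u^+=0$. Hence, for $\ell\in\{z,\bar z\}$,
$$H_\ell(y)^+=U^+B_z^++y^+L_\ell^+,\qquad H_\ell(y)^-=B_z^-.\tag{1}$$

The load has no effect on the negative value. By (1), the following are universal laws, where $\ell$ and $m$ belong to different variables:
$$H_z(\bot)\approx H_{\bar z}(\bot),\tag{Flip}$$
$$H_\ell\bigl(y\vee(x\wedge L_m)\bigr)\vee H_m(y')\ \approx\ H_\ell(y)\vee H_m\bigl(y'\vee(x\wedge L_\ell)\bigr).\tag{Move}$$
Move passes the summand $x^+L_\ell^+L_m^+$ from one disjunct to another. Flip lets a disjunct without load change its literal.

Let $\mathcal R_0$ consist of Flip, Move, and the associative and commutative laws for $\vee$ and $\wedge$. These are six universal laws with at most twelve variables each.

### 3.2 The general construction

Take a further atom $e_C$ for each clause $C\in\Gamma$. For a solution $\alpha$, choose a literal $g(C)\in C\cap\alpha$ in each clause, and put
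$$F_{\alpha,g}=\bigvee_{\ell\in\alpha}H_\ell\Bigl(\bot\vee\bigvee_{C:\,g(C)=\ell}\bigl(e_C\wedge\bigwedge_{m\in C\setminus\{\ell\}}L_m\bigr)\Bigr).$$
The bracketing is arbitrary, and empty conjunctions and disjunctions are omitted. By (1), the formula $\chi=F_{\alpha,g}$ satisfies
$$\chi^+=U^+\sum_{z\in Z}B_z^++\sum_{C\in\Gamma}e_C^+\prod_{\ell\in C}L_\ell^+,\qquad\qquad \chi^-=\prod_{z\in Z}B_z^-\tag{2}$$
in every algebra $\mathcal S^\circ$. The right-hand sides depend only on $\Gamma$.

**Proposition 6.** *For any two solutions $\alpha,\beta$ and choices $g,g'$, the rule $F_{\alpha,g}\approx F_{\beta,g'}$ is a universal law. If $\alpha$ and $\beta$ are connected in the solution graph, it is derivable from $\mathcal R_0$.*

*Proof.* The first claim follows from (2). After rearranging by associativity and commutativity, Move changes $g(C)$ to any other literal in $C\cap\alpha$. So for fixed $\alpha$, all the formulae $F_{\alpha,g}$ are derivable from one another.

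If two solutions differ only in $z$, then every clause contains a literal true in both, because no clause contains both $z$ and $\bar z$. Choose $g$ among these literals. The disjunct for $z$ then has load $\bot$, and Flip applies. ∎

## 4 Proof Trees and Refutation Trees

We want a converse to Proposition 6. A derivation may pass through formulae of any size and shape, so we must recover an assignment from an arbitrary formula with the double valuation (2).

In this section, $\Gamma$ is a $w$-CNF and $\mathcal S$ is $w$-sensitive, with witnesses $s_1,\dots,s_w$. A formula $\chi$ *realises* $\Gamma$ if (2) holds for all values of the atoms in $\mathcal S^\pm$. The formula may contain additional atoms.

### 4.1 Using a fact only once

We identify $\chi$ with the syntax tree of its negation normal form. Let $Y$ be a set of atoms.

* A *$Y$-proof* is a subtree that contains the root, exactly one child of each of its $\vee$-nodes, and both children of each of its $\wedge$-nodes. Its leaves must be labelled by $\top$ or by unnegated atoms from $Y$.
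* A *$Y$-refutation* is defined in the same way, with $\vee$ and $\wedge$ exchanged and with $\bot$ in place of $\top$.

We use two elementary observations. First, a $Y$-proof and a $Y'$-refutation share a leaf: descend from the root, following the proof at disjunctions and the refutation at conjunctions. The label of this leaf lies in $Y\cap Y'$.

Second, we can *graft*. If a proof passes through a node, its part below that node can be replaced by any proof of the subformula at that node. The same holds for refutations.

Write $A_\ell=\{a_\ell,b_\ell\}$. For $x\in A_\ell$ and $y\in A_{\bar\ell}$, for a clause $C$, and for an arbitrary assignment $\gamma$, put
$$P_{xy}=\{u,x,y\},\qquad P_C=\{e_C\}\cup\{b_\ell,a_{\bar\ell}:\ell\in C\},\qquad R_\gamma=\bigcup_{\ell\in\gamma}A_\ell.$$

**Lemma 7.** *Let $\chi$ realise $\Gamma$.*

1. *If $\chi$ has a $Y$-proof with $u\notin Y$, then $Y\supseteq\{e_C\}\cup\{b_\ell:\ell\in C\}$ for some $C\in\Gamma$.*
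2. *Let $Y$ be one of the sets $P_{xy}$ or $P_C$. Every $Y$-proof uses all atoms of $Y$. For every $J\subseteq Y$ with $1\le|J|\le w$, some $Y$-proof uses each atom of $J$ exactly once.*
3. *The assertions of (2) also hold for $Y$-refutations when $Y=R_\gamma$.*

*Proof.* Give each $x\in Y$ a value $(t_x,0)$, and give all other atoms the value $(0,0)$. By distributivity, $\chi^+$ is the sum over all $Y$-proofs $\sigma$ of $\prod_x t_x^{\#_x\sigma}$, where $\#_x\sigma$ counts the leaves of $\sigma$ labelled $x$. This is the propositional case of the sum-of-proof-trees theorem of [7].

If a $Y$-proof exists, then setting all $t_x=1$ gives $\chi^+\ne0$. If moreover $u\notin Y$, some clause must contribute a non-zero term to equation (2). This proves part 1.

For $Y=P_{xy}$ or $Y=P_C$, equation (2) becomes
$$\sum_{\sigma\text{ a }Y\text{-proof}}\ \prod_{x\in Y}t_x^{\#_x\sigma}=\prod_{x\in Y}t_x.\tag{3}$$
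Setting one $t_x$ to $0$ and the others to $1$ shows that every $Y$-proof uses $x$. Now give the atoms of $J$ the weights $s_1,\dots,s_{|J|}$, and the other atoms of $Y$ the weight $1$. By sensitivity, some term on the left has exponent exactly $1$ at every atom of $J$. This proves part 2.

For part 3, use the values $(0,t_x)$ and the equation for $\chi^-$. For $Y=R_\gamma$, it gives (3) with refutations in place of proofs. ∎

### 4.2 Canonical leaves

An atom may label many leaves of $\chi$. The next lemma singles out one leaf for each $a_\ell$ and $b_\ell$, and shows that these leaves are arranged as in $\bigvee_zB_z$.

**Lemma 8.** *Let $\chi$ realise $\Gamma$. For every $x\in\bigcup_\ell A_\ell$ there is a leaf $\lambda_\chi(x)$, labelled $x$, that belongs to every $P_{xy}$-proof and to every $R_\gamma$-refutation with $x\in R_\gamma$.*

*For $x\ne y$, the lowest common ancestor of $\lambda_\chi(x)$ and $\lambda_\chi(y)$ is a conjunction if $x\in A_\ell$ and $y\in A_{\bar\ell}$ for some $\ell$. Otherwise it is a disjunction.*

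*Proof.* If $x\in R_\gamma$, then $P_{xy}\cap R_\gamma=\{x\}$. So each of the proofs in question shares an $x$-leaf with each of the refutations. By Lemma 7, some such proof $\sigma_0$ and some such refutation $\tau_0$ use $x$ only once. They must use the same leaf, which we call $\lambda_\chi(x)$. Every other proof in question meets $\tau_0$ there, and every other refutation meets $\sigma_0$ there.

Two leaves of a proof branch apart at a conjunction, and two leaves of a refutation at a disjunction. If $x\in A_\ell$ and $y\in A_{\bar\ell}$, both leaves lie in a $P_{xy}$-proof. Otherwise some $R_\gamma$ contains $x$ and $y$, and both leaves lie in an $R_\gamma$-refutation. ∎

### 4.3 From proof trees to assignments

A *$C$-proof* is a $P_C$-proof that uses each $b_\ell$, for $\ell\in C$, exactly once. By Lemma 7, every clause $C$ has one. A literal $\ell\in C$ is a *carrier* of a $C$-proof if the proof contains $\lambda_\chi(b_\ell)$. Let $\operatorname{car}(\chi)$ be the set of all carriers of all $C$-proofs, for $C\in\Gamma$.

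**Lemma 9.** *Let $\chi$ realise $\Gamma$.*

1. *Every $C$-proof has exactly one carrier $\ell$, and it also contains $\lambda_\chi(a_{\bar\ell})$.*
2. *The set $\operatorname{car}(\chi)$ meets every clause and contains no complementary literals.*
3. *$\operatorname{car}(F_{\alpha,g})\subseteq\alpha$.*

*Proof.* Write $\lambda$ for $\lambda_\chi$.

(1) Let $\sigma$ be a $C$-proof. Suppose that for every $\ell\in C$ there is an $x_\ell\in\{b_\ell,a_{\bar\ell}\}$ with $\lambda(x_\ell)\notin\sigma$. The literals of $C$ belong to distinct variables, so some assignment $\gamma$ satisfies
$$R_\gamma\cap P_C=\{x_\ell:\ell\in C\}.$$
As $|C|\le w$, some $R_\gamma$-refutation uses each $x_\ell$ only once, necessarily at $\lambda(x_\ell)$. It has no leaf in common with $\sigma$, which is impossible.

Hence $\sigma$ contains both $\lambda(b_\ell)$ and $\lambda(a_{\bar\ell})$ for some $\ell\in C$. For $m\in C\setminus\{\ell\}$, the leaves $\lambda(b_\ell)$ and $\lambda(b_m)$ branch apart at a disjunction. So $m$ is not a carrier of $\sigma$.

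(2) By part 1, $\operatorname{car}(\chi)$ meets every clause. Suppose that $\ell$ carries a $C$-proof $\sigma$ and that $\bar\ell$ carries a $D$-proof $\sigma'$. Let $v$ be the lowest common ancestor of $\lambda(a_\ell)$ and $\lambda(b_\ell)$. It is a disjunction. Both proofs pass through $v$, since $\sigma$ contains $\lambda(b_\ell)$ and $\sigma'$ contains $\lambda(a_\ell)$.

The leaf $\lambda(b_{\bar\ell})$ is not below $v$. Otherwise it would branch apart from $\lambda(a_\ell)$ or from $\lambda(b_\ell)$ at the disjunction $v$, contrary to Lemma 8.

Thus $\sigma$ uses $b_\ell$ only below $v$, while $\sigma'$ does not use $b_{\bar\ell}$ below $v$. Grafting the part of $\sigma'$ below $v$ into $\sigma$ gives a $Y$-proof for
$$Y=(P_C\setminus\{b_\ell\})\cup(P_D\setminus\{b_{\bar\ell}\}).$$
The only clause atoms in $Y$ are $e_C$ and $e_D$. Since $\ell\notin D$ and $\bar\ell\notin C$, none of $u,b_\ell,b_{\bar\ell}$ belongs to $Y$. This contradicts Lemma 7(1).

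(3) In $F_{\alpha,g}$, the only $e_C$-leaf lies in the load of $H_\ell$ for $\ell=g(C)$. Every $C$-proof therefore contains the $b_\ell$-leaf displayed in the definition of $H_\ell$. There is also a $P_{b_\ell a_{\bar\ell}}$-proof through $H_\ell$ whose only $b_\ell$-leaf is this one. So the leaf is $\lambda(b_\ell)$, and the carrier is $g(C)\in\alpha$. ∎

### 4.4 What a single step can change

For formulae $\chi,\chi'$ that realise $\Gamma$, say that a clause $C$ *moves* if
$$C\cap\operatorname{car}(\chi)\cap\operatorname{car}(\chi')=\emptyset.$$
The central lemma says that disjoint moving clauses need separate variables of the rule. Disjointness refers to sets of literals, so disjoint clauses may share a Boolean variable.

**Lemma 10.** *Let $\chi$ realise $\Gamma$, and let $\chi'$ arise from $\chi$ by one step with an identity of $\mathcal S^\pm$ in at most $k$ variables. Then every family of pairwise disjoint moving clauses has at most $k$ members.*

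*Proof.* The formula $\chi'$ also realises $\Gamma$. Write
$$\chi=K[\xi(\vartheta_1,\dots,\vartheta_k)],\qquad\chi'=K[\eta(\vartheta_1,\dots,\vartheta_k)],$$
where $K$ is a context and $\xi\approx\eta$ holds in $\mathcal S^\pm$.

Replace every occurrence of an atom in $K,\vartheta_1,\dots,\vartheta_k$ by its own fresh atom, and then carry out the substitutions. The resulting formulae $\hat\chi$ and $\hat\chi'$ still have the same values in $\mathcal S^\pm$. Their trees are those of $\chi$ and $\chi'$, with new labels. We call the fresh atom at a leaf the *origin* of that leaf.

Each occurrence of the $j$-th variable in $\xi$ gives a subtree of $\chi$ equal to $\operatorname{nnf}(\vartheta_j)$ or $\operatorname{nnf}(\neg\vartheta_j)$. We call it a positive or negative *copy* of $\vartheta_j$. Distinct copies are disjoint. If two distinct leaves of $\chi$ have the same label and the same origin, they lie in distinct copies of one $\vartheta_j$, and these copies have the same sign.

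*Claim. Let $Y$ and $J$ be as in Lemma 7(2), and let $\sigma$ be a $Y$-proof of $\chi$ that uses each atom of $J$ exactly once. Then $\chi'$ has such a proof whose leaves with labels in $J$ have the same origins as in $\sigma$.*

To prove this, let $J=\{x_1,\dots,x_r\}$ and assign values to the fresh atoms as follows.

* The origin of the $x_i$-leaf of $\sigma$ gets $(s_i,0)$.
* Every fresh atom that replaces an atom of $Y\setminus J$ gets $(1,0)$.
* All other fresh atoms get $(0,0)$.

Then $\hat\chi^+$ is a subsum of the left side of (3), with $t_{x_i}=s_i$ and all other weights equal to $1$. This subsum includes the term of $\sigma$. Therefore
$$s_1\cdots s_r\le\hat\chi^+\le s_1\cdots s_r,$$
and antisymmetry gives $(\hat\chi')^+=\hat\chi^+=s_1\cdots s_r$.

The value $(\hat\chi')^+$ is a sum over those $Y$-proofs of $\chi'$ whose $J$-leaves have the prescribed origins. Each of them uses all atoms of $J$. By sensitivity, one of them uses each exactly once. This proves the claim.

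Taking $Y=P_{xy}$ and $J=\{x\}$ in the claim shows that
$$\lambda_\chi(x)\text{ and }\lambda_{\chi'}(x)\text{ have the same origin.}\tag{4}$$

*Each moving clause determines a copy.* Let $C$ move, and fix a $C$-proof $\sigma_C$ of $\chi$, with carrier $\ell=\ell_C$. The claim, applied with $J=\{b_m:m\in C\}$, gives a $C$-proof of $\chi'$. Its carrier $m=m_C$ differs from $\ell$, because $C$ moves.

The $b_m$-leaf of $\sigma_C$ has the origin of $\lambda_{\chi'}(b_m)$, and hence by (4) that of $\lambda_\chi(b_m)$. It is not the leaf $\lambda_\chi(b_m)$ itself, since $m$ does not carry $\sigma_C$. So it lies in a copy $\Theta_C$ of some $\vartheta_j$, while $\lambda_\chi(b_m)$ lies in another, identical copy $\Theta^*$.

We show that $\lambda_\chi(b_\ell)$ is not in $\Theta_C$. Suppose it is. Choose an assignment $\gamma$ containing $\ell$ and $m$, and an $R_\gamma$-refutation $\tau$ that uses $b_m$ only once. By Lemma 8, $\tau$ enters both $\Theta_C$ and $\Theta^*$, and its only $b_m$-leaf is in $\Theta^*$. Replace its part in $\Theta^*$ by a duplicate of its part in $\Theta_C$. The result is an $R_\gamma$-refutation without $b_m$, contrary to Lemma 7(3). We conclude that
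$$\sigma_C\text{ uses }b_{m_C}\text{ only inside }\Theta_C,\text{ and }b_{\ell_C}\text{ only outside }\Theta_C.\tag{5}$$

*Disjoint clauses determine different indices $j$.* Suppose that $C$ and $D$ are disjoint moving clauses, and that $\Theta_C$ and $\Theta_D$ are copies of the same $\vartheta_j$. Both subtrees have proofs without negated leaves, so both are classically true when all atoms are true. Hence they have the same sign and are identical.

Graft the part of $\sigma_D$ in $\Theta_D$ into $\sigma_C$ at $\Theta_C$. By (5), this gives a $Y$-proof for
$$Y=(P_C\setminus\{b_{m_C}\})\cup(P_D\setminus\{b_{\ell_D}\}).$$
The only clause atoms in $Y$ are $e_C$ and $e_D$. Since $C\cap D=\emptyset$, none of $u,b_{m_C},b_{\ell_D}$ belongs to $Y$. This contradicts Lemma 7(1). As there are only $k$ indices $j$, the lemma follows. ∎

## 5 Lower Bounds

### 5.1 From derivations to paths

**Theorem 11 (Simulation).** *Fix $w\ge2$. Given a $w$-CNF $\Gamma$ with $n$ variables, two solutions $\alpha,\beta$, and $k\ge1$ in unary, one can construct in polynomial time formulae $\varphi,\psi$ of length $O(|\Gamma|+kn)$ with the following properties.*

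1. *$\varphi\approx\psi$ is a universal law.*
2. *If $\alpha$ and $\beta$ are connected in the solution graph, then $\varphi\approx\psi$ is derivable from $\mathcal R_0$.*
3. *Let $\mathcal S$ be $w$-sensitive. If $\varphi\approx\psi$ has an $N$-step derivation from identities of $\mathcal S^\pm$ in at most $k$ variables, then $\alpha$ and $\beta$ are at distance at most $n(N+1)$ in the solution graph.*

*Proof.* Form a CNF $\Gamma_k$ by replacing each variable $z$ by variables $z_0,\dots,z_{k+1}$. In the clauses of $\Gamma$, replace the literal $z$ by $z_{k+1}$ and the literal $\bar z$ by $\bar z_0$. For each $z$, add the $k+1$ pairwise disjoint *chain clauses*
$$\{z_j,\bar z_{j+1}\}\qquad(0\le j\le k).$$
Giving every $z_j$ the value of $z$ turns $\alpha,\beta$ into solutions $\alpha_k,\beta_k$ of $\Gamma_k$. Let $\varphi=F_{\alpha_k,g}$ and $\psi=F_{\beta_k,g'}$, for any choices $g,g'$. Part 1 follows from Proposition 6.

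For part 2, consider an edge of the solution graph of $\Gamma$ on which $z$ changes from false to true. Every clause of $\Gamma$ is satisfied by a literal of another variable. So we may switch on $z_0,\dots,z_{k+1}$ in this order without violating $\Gamma_k$. Thus $\alpha_k$ and $\beta_k$ are connected, and Proposition 6 applies.

For part 3, let $\chi_0,\dots,\chi_N$ be the derivation. All these formulae realise $\Gamma_k$. Define
$$\rho_i=\{z: z_{k+1}\in\operatorname{car}(\chi_i)\}\cup\{\bar z:\bar z_0\in\operatorname{car}(\chi_i)\}.$$
Apply Lemma 9(2) along the chain clauses. If $z\in\rho_i$, then all $z_j$ belong to $\operatorname{car}(\chi_i)$. If $\bar z\in\rho_i$, then all $\bar z_j$ do. In particular, $\rho_i$ has no complementary literals. It meets every clause of $\Gamma$, so every assignment extending it is a solution.

The union $\rho_{i-1}\cup\rho_i$ has no complementary literals either. Otherwise all $k+1$ chain clauses of some variable would move in a single step, contrary to Lemma 10.

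For $1\le i\le N$, choose an assignment $\gamma_i\supseteq\rho_{i-1}\cup\rho_i$. Put $\gamma_0=\alpha$ and $\gamma_{N+1}=\beta$. By Lemma 9(3), we have $\rho_0\subseteq\alpha$ and $\rho_N\subseteq\beta$. So $\gamma_i$ and $\gamma_{i+1}$ both extend $\rho_i$, for $0\le i\le N$. They are joined by a path of length at most $n$ through extensions of $\rho_i$. ∎

### 5.2 No bounded set of rules is complete

By Proposition 5, Theorems 12–14 apply to the sound rules of every standard setting.

**Theorem 12.** *For every $k\ge1$ there is a universal law of length $O(k)$ that is not derivable from the identities of $\mathcal S^\pm$ in at most $k$ variables, for any 2-sensitive semiring $\mathcal S$. In particular, for such $\mathcal S$, neither $\mathcal S^\pm$ nor $\mathcal S^\circ$ has an equational basis with boundedly many variables.*

*Proof.* The 2-CNF $\{\{z,\bar z'\},\{\bar z,z'\}\}$ has exactly two solutions, and they are not adjacent. Apply Theorem 11. For the last assertion, note that every identity of $\mathcal S^\circ$ holds in $\mathcal S^\pm$. ∎

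A law of length $N$ is itself a rule with at most $N$ variables, so the bound is optimal up to a constant factor. The theorem also covers finite algebras. The four-element Łukasiewicz chain is 2-sensitive, with $s_1=s_2=\frac23$, and its algebra $\mathcal S^\pm$ has seven elements.

### 5.3 Long derivations and hard problems

Even the identities that a system does derive may be expensive to reach. We use a counter of linear size, in the spirit of the long paths in [6].

**Theorem 13.** *Let $\mathcal S$ be 3-sensitive. For all $k,d\ge1$ there is a consequence of $\mathcal R_0$ of length $O(kd)$ such that every derivation of it from identities of $\mathcal S^\pm$ in at most $k$ variables has at least $2^{d-1}/d-1$ steps.*

*Proof.* We construct a 3-CNF with $d$ levels. Level $j$ has variables $c_{j,1},\dots,c_{j,6}$ and clauses $c_{j,i+1}\to c_{j,i}$ for $1\le i\le5$. Its *state* is the number of its true variables. For $j\ge2$, add the clauses
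$$c_{j,1}\wedge\neg c_{j,2}\to\neg c_{j-1,1},\qquad c_{j,3}\wedge\neg c_{j,4}\to c_{j-1,6},\qquad c_{j,5}\wedge\neg c_{j,6}\to\neg c_{j-1,1}.$$
Thus the states $1,3,5$ of level $j$ require the states $0,6,0$ of level $j-1$, respectively. Even states impose no condition. Let $\alpha$ put all levels in state $0$. Let $\beta$ put level $d$ in state $6$ and the others in state $0$.

These solutions are connected, by induction on $d$. The case $d=1$ is clear. For the step, raise level $d$ to state $2$ and follow the path for $d-1$ levels. Then raise level $d$ to state $4$, follow that path backwards, and raise level $d$ to state $6$.

Conversely, on any path that takes level $j\ge2$ from state $0$ to state $6$, this level visits the states $1,3,5$ in order. So level $j-1$ travels between its extreme states at least twice. By reversing the path, the same holds when level $j$ goes from $6$ to $0$. The distance from $\alpha$ to $\beta$ is therefore at least $6\cdot2^{d-1}$. Now apply Theorem 11 with $n=6d$. ∎

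**Theorem 14.** *Let $\mathcal S$ be 3-sensitive, and let $\mathcal R\supseteq\mathcal R_0$ be a set of identities of $\mathcal S^\pm$ with boundedly many variables. It is PSPACE-hard to decide whether a given universal law is derivable from $\mathcal R$.*

*Proof.* By [6], it is PSPACE-complete to decide whether two given solutions of a 3-CNF are connected in its solution graph. Apply Theorem 11, with $k$ a bound on the number of variables of the rules in $\mathcal R$. The law $\varphi\approx\psi$ is derivable from $\mathcal R$ exactly when the two solutions are connected. ∎

Every single polynomial in $\mathbb N[X,\bar X]$ is the provenance of a formula, as observed in [7]. For pairs of polynomials the situation is different.

**Theorem 15.** *The following problem is NP-hard. Given classically equivalent formulae $\varphi$ and $\psi$, is there a formula $\chi$ with $\chi^+=\varphi^+$ and $\chi^-=\psi^-$ under the generic interpretation into $\mathbb N[X,\bar X]$?*

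*Proof.* For a 3-CNF $\Gamma$, put
$$\psi=\bigvee_{z\in Z}B_z,\qquad\varphi=(U\wedge\psi)\vee\bigvee_{C\in\Gamma}\Bigl(e_C\wedge\bigwedge_{\ell\in C}L_\ell\Bigr).$$
These formulae are classically equivalent, since every $L_\ell$ implies $\psi$. The conditions on $\chi$ are the equations (2).

If $\Gamma$ has a solution $\alpha$, take $\chi=F_{\alpha,g}$. Conversely, any such $\chi$ realises $\Gamma$ over the 3-sensitive semiring $\mathbb N$, by the extension property of $\mathbb N[X,\bar X]$. Then $\Gamma$ is satisfiable by Lemma 9(2). ∎

### 5.4 Rules with quantifiers

A *first-order scheme* is a pair of relational first-order formulae whose relation symbols act as variables. Its instances arise by substituting formulae for these symbols, avoiding capture. It is sound in a setting if its steps preserve provenance over all finite universes. We regard our atoms as nullary relation symbols.

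**Corollary 16.** *In every standard setting, the lower bounds of Theorems 12–14 also hold for sound first-order schemes, with the number of relation symbols in place of the number of variables.*

*Proof.* Let $c(\varphi)$ arise from $\varphi$ by deleting all quantifiers, replacing equalities by $\top$, and replacing each $R\bar x$ by the atom $R$. The map $c$ commutes with substitution and with the formation of contexts. Over a one-element universe it preserves double valuations.

Hence $c$ turns a sound scheme with $k$ relation symbols into a sound rule with $k$ variables. It also turns a first-order derivation between propositional formulae into a derivation of the same length from these rules. So Theorem 11(3) continues to hold, and the three proofs apply unchanged. ∎

## 6 Where Finitely Many Rules Suffice

### 6.1 Lattice semirings

Some condition on the semiring is necessary. The semirings catalogued in [7, Sect. 2] that we have not covered, such as the Boolean, fuzzy and access control semirings and $\mathrm{PosBool}(X)$, are lattices. For these, a classical theorem gives the opposite answer.

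**Proposition 17.** *For every class of interpretations into a lattice semiring, all sound propositional rules follow from finitely many of them.*

*Proof.* The algebra $S\times S$ is the product of a bounded distributive lattice with its order dual, and $\neg$ is an order-reversing involution. It is thus a De Morgan algebra. The sound rules are the common identities of the subalgebras generated by the individual interpretations. By Kalman [9], the only varieties of De Morgan algebras are the trivial one and those of Boolean, Kleene and all De Morgan algebras. Each has a finite basis. ∎

### 6.2 One conditional rule

The restriction to unconditional rules is also necessary. Let $\mathcal R_1$ consist of the commutative monoid laws for $(\vee,\bot)$ and $(\wedge,\top)$, the laws that produce negation normal form, and
$$\top\vee(x\wedge(y\vee z))\approx\top\vee(x\wedge y)\vee(x\wedge z),$$
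$$\top\vee(x\wedge\bot)\approx\top,\qquad\top\vee(x\wedge y\wedge\neg y)\approx\top.$$

**Proposition 18.** *The universal laws are precisely the identities obtainable from $\mathcal R_1$ by equational reasoning and the inference rule*
$$\frac{\top\vee\varphi\approx\top\vee\psi\qquad\top\vee\neg\varphi\approx\top\vee\neg\psi}{\varphi\approx\psi}.$$

*Proof.* By Proposition 3, we may work with the generic interpretation. The double valuation of $\top\vee\varphi$ is $(1+\varphi^+,0)$, so the three displayed laws are universal. The inference rule preserves universality because addition in $\mathbb N[X,\bar X]$ is cancellative.

For completeness, put $\top\vee\varphi$ in negation normal form and write it as $\top\vee\delta_1\vee\dots\vee\delta_r$, where no $\delta_i$ is a disjunction. If some $\delta_i$ has a disjunction among its conjuncts, the first displayed law replaces it by two shorter disjuncts. This process terminates.

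Then remove redundant conjuncts $\top$, and delete all disjuncts that contain $\bot$ or complementary literals. The disjuncts after the initial $\top$ now list the monomials of $\varphi^+$ with their multiplicities. So if $\varphi^+=\psi^+$, the first premise follows from $\mathcal R_1$. If $\varphi^-=\psi^-$, so does the second. ∎

## 7 Further Questions

In an absorptive semiring, every sum of products $s^it^j$ with $i,j\ge1$ and $i+j\ge3$ is at most $st(s+t)\le st$. Such a semiring is therefore 2-sensitive unless it satisfies $xy=xy(x+y)$. Among absorptive semirings, our results leave the finite basis problem for $\mathcal S^\pm$ open only for the non-lattices satisfying this identity. The smallest is the three-element Łukasiewicz chain.

Our laws use the formula $u\vee\neg u$ and the equation $\pi(u)\cdot\pi(\neg u)=0$. We have not treated interpretations that violate this equation, or the identities of double valuations in $\vee$ and $\wedge$ alone. We also do not know whether derivability from all $k$-variable universal laws is decidable for every fixed $k$.

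## References

1. L. Aceto, Z. Ésik, and A. Ingólfsdóttir. Equational theories of tropical semirings. *Theoretical Computer Science* 298, 2003.
2. Y. Amsterdamer, D. Deutch, and V. Tannen. On the limitations of provenance for queries with difference. *TaPP*, 2011. arXiv:1105.2255.
3. G. Badia, C. Noguera, G. Petreni, A. Portone, and V. Tannen. Containment of conjunctive queries with negative information over semirings. arXiv:2610.27957, 2026.
4. J. van Benthem, N. Bezhanishvili, and S. Enqvist. A new game equivalence and its modal logic. *TARK*, EPTCS 251, 57–74, 2017.
5. F. Geerts and A. Poggi. On database query languages for K-relations. *Journal of Applied Logic* 8(2), 2010.
6. P. Gopalan, Ph. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38(6), 2330–2355, 2009.
7. E. Grädel and V. Tannen. Provenance analysis and semiring semantics for first-order logic. arXiv preprint, December 2024.
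8. T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. *PODS*, 31–40, 2007.
9. J. A. Kalman. Lattices with involution. *Transactions of the American Mathematical Society* 87, 485–491, 1958.
10. M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics* 114, 275–282, 1993.
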